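# A Topological Obstruction to Merging the Nonsmooth Maximum Principle with the Unmaximized Hamiltonian Inclusion

Claude

*Autonomous unpublished manuscript*

**Abstract**—A minimizer of a Lipschitz optimal control problem satisfies Clarke's nonsmooth maximum principle, and it also satisfies the Unmaximized Hamiltonian Inclusion (UHI). We show that there need not be one costate satisfying both. This happens with a scalar unconstrained control, a linear cost and an endpoint set that is Clarke regular at the optimal endpoints. It also happens with a free right endpoint, when transversality is stated with the limiting subdifferential of a Lipschitz cost.

We identify the obstruction as a finite dimensional fixed point property, which involves only the endpoint set and the cone used in the transversality condition. When the property holds, a common costate exists, with the Clarke subdifferential of the cost, even under mixed constraints satisfying a uniform Mangasarian–Fromovitz condition. For convex cones, and in particular for Clarke's normal cone, the property is also necessary, provided that auxiliary states with convex endpoint constraints are allowed.

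## I. INTRODUCTION

Nonsmooth optimal control has two standard replacements for the adjoint equation. Clarke's maximum principle [2], [3], [4] freezes the control and takes the subdifferential of the Hamiltonian in the state. The Unmaximized Hamiltonian Inclusion of de Pinho and Vinter [5] takes the subdifferential in state and control jointly. Neither inclusion implies the other, and only the second is sufficient for optimality in normal linear convex problems. One would like a single principle containing both.

We study this question for the problem

$$
(P)\quad\begin{cases}\text{Minimize } l(x(0),x(1)) \text{ subject to}\\ \dot x(t)=f(t,x(t),u(t))\quad\text{a.e.}\\ (x(t),u(t))\in V(t)\quad\text{a.e.}\\ (x(0),x(1))\in C,\end{cases}
$$

where $x(t)\in\mathbb R^n$, $u(t)\in\mathbb R^k$, and the sets $V(t)$ and $C$ are closed. The *standard problem* $(S)$ has $V(t)=\mathbb R^n\times W(t)$. The *mixed constrained problem* $(M)$ has $V(t)=\{(x,u): b(t,x,u)=0,\ g(t,x,u)\le0\}$.

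Our starting point is [1], where de Pinho compares the two inclusions and studies the UHI for $(M)$ under Mangasarian–Fromovitz type assumptions; see also [6]. Clarke and de Pinho added the Weierstrass condition to the UHI [7] and treated general mixed constraints [8]. Later work weakened the constraint qualification [9] and included state constraints [10]. In these results the joint inclusion replaces Clarke's inclusion. For another pair of conditions, the Hamiltonian and Euler–Lagrange inclusions, Loewen and Rockafellar [11] did obtain a common adjoint arc.

We show that under the usual hypotheses Clarke's inclusion and the UHI cannot be merged (Theorem 5.3). Consequently no necessary condition valid under those hypotheses can have multipliers that always satisfy both. We then introduce *essential* normal cones and prove that merging is possible whenever transversality is stated with such a cone and with the Clarke subdifferential of $l$ (Theorem 5.1). For convex cones we prove the converse, allowing auxiliary states with convex endpoint constraints (Theorem 5.2). For nonconvex cones we prove sufficiency only.

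The closest negative results are due to Bressan [12] and Sussmann [13]. They show that Clarke's normal cone can fail in maximum principles that use the classical derivative of a non-Lipschitz reference vector field. The idea of evading a set that is transversal in Clarke's sense is Bressan's. In our examples the dynamics are globally Lipschitz, only the usual subdifferentials occur, and each of the two principles is valid on its own.

Section II fixes notation and Section III recalls the two inclusions. Section IV contains the hypotheses and the definition of essential cones. The results are stated in Section V and proved in Section VI.

## II. PRELIMINARIES

We write $B$ for the closed Euclidean unit ball, and $B^m$ when its dimension matters. The projection on a closed convex set $A$ is $\Pi_A$, and $\Pi_s=\Pi_{sB}$. Cones contain the origin. If $T$ is a closed convex cone with polar $N$, then

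$$\nu\cdot\Pi_T\nu=|\Pi_T\nu|^2=\operatorname{dist}(\nu,N)^2. \tag{1}$$

The limiting normal cone and subdifferential are $N_A$ and $\partial$. Clarke's normal cone is $\bar N_A=\overline{\operatorname{co}}\,N_A$, and Clarke's subdifferential of a Lipschitz function is $\operatorname{co}\partial$. For their calculus and for measurable selections we refer to [3] and [14].

A *process* is a pair $(x,u)$, with $x\in W^{1,1}$ and $u$ measurable, satisfying the constraints of $(P)$.

**Definition 2.1:** A process $(\bar x,\bar u)$ is a *local minimizer* if it minimizes the cost among all processes with $\|x-\bar x\|_\infty$ sufficiently small.

A bar on a function denotes evaluation along $(t,\bar x(t),\bar u(t))$, and $\bar c=(\bar x(0),\bar x(1))$.

A subset of $L^1$ is *decomposable* if, together with $u$ and $v$, it contains $1_Eu+(1-1_E)v$ for every measurable $E$. We use the following theorem of Bressan and Colombo [15].

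**Proposition 2.2:** A lower semicontinuous multifunction from a separable metric space to the nonempty closed decomposable subsets of $L^1([0,1];\mathbb R^k)$ has a continuous selection.

## III. TWO ADJOINT INCLUSIONS FOR OPTIMAL CONTROL

Let $H(t,x,p,u)=p\cdot f(t,x,u)$. For $(S)$, Clarke's inclusion and the UHI are, respectively,

$$-\dot p(t)\in\operatorname{co}\partial_xH(t,\bar x(t),p(t),\bar u(t))\quad\text{a.e.}, \tag{2}$$

$$(-\dot p(t),\beta(t))\in\operatorname{co}\partial_{x,u}H(t,\bar x(t),p(t),\bar u(t)),\quad \beta(t)\in\bar N_{W(t)}(\bar u(t))\quad\text{a.e.} \tag{3}$$

Each is accompanied by

$$(p(0),-p(1))\in\lambda\,\partial l(\bar c)+N_C(\bar c),\qquad \lambda\ge0,\qquad \lambda+\|p\|_\infty>0. \tag{4}$$

Suppose, for instance, that $f$ is autonomous and globally Lipschitz, $W=\mathbb R^k$, $l$ is Lipschitz and $C$ is closed. Then a local minimizer admits a pair $(\lambda,p)$ satisfying (2) and (4), by [4], and a pair satisfying (3) and (4), by [5]. Asking for one pair that does both is a strictly stronger test.

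**Example 3.1:** Minimize $-y(1)$ subject to $y(0)=0$, $\dot x=0$ and

$$\dot y=x-2|x-u|\ \text{ on }[0,\tfrac12],\qquad \dot y=x+2\min\{|x|,|u|\}\ \text{ on }(\tfrac12,1].$$

At the zero process we must have $\lambda=p_y>0$, say equal to $1$, and $p_x(0)=p_x(1)=0$. Inclusion (2) requires $-\dot p_x\in[-1,3]$ on the first half and $-\dot p_x=1$ on the second. Inclusion (3) requires the same with the halves exchanged. Each can be satisfied, and $u=0$ maximizes $H$. Together they force $-\dot p_x\equiv1$, which is impossible. The zero process is indeed not optimal, as constant $x=u>0$ shows.

## IV. MIXED CONSTRAINTS AND ENDPOINT CONSTRAINTS

### A. Mixed constraints

Put $U(t,x)=\{u:(x,u)\in V(t)\}$ and

$$\rho(t,x,u)=\operatorname{dist}(u,U(t,x)),\qquad \mathcal N(t)=\bar N_{V(t)}(\bar x(t),\bar u(t)).$$

The *tube* is the set $(\bar x(t),\bar u(t))+\bar\varepsilon B$, for some fixed $\bar\varepsilon>0$. The pointwise requirements below are imposed for almost every $t$.

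**H1** $f$ is measurable in $t$ and locally Lipschitz in $(x,u)$. On the tube it has Lipschitz constant $K(t)$, with $K\in L^1$.

**H2** $V$ is measurable and closed valued. For some $\kappa\ge1$, the function $\rho(t,\cdot,\cdot)$ is $\kappa$-Lipschitz on the tube, and $|\alpha|\le\kappa|\beta|$ for all $(\alpha,\beta)\in\mathcal N(t)$.

**H3** $C$ is closed and $l$ is Lipschitz near $\bar c$.

A value $v\in U(t,\bar x(t))$ is *regular* if $\rho(t,\cdot,\cdot)$ is Lipschitz near $(\bar x(t),v)$. For $(S)$ with $W$ measurable and closed valued, H2 holds and every $v\in W(t)$ is regular. For $(M)$ we use the following hypothesis.

**HMF** $b$ and $g$ are measurable in $t$ and continuous in $(x,u)$. On the tube they are $C^1$, and their Jacobians have a bound $K_1$ and a modulus of continuity independent of $t$. For some $\sigma>0$,

$$|q\cdot\nabla_u\bar b(t)+r\cdot\nabla_u\bar g(t)|\ge\sigma|(q,r)|$$

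for all $q$ and all $r\le0$ such that $r_i=0$ whenever $\bar g_i(t)<-\sigma$.

HMF implies H2 on a smaller tube. Indeed, by [14, Theorem 6.14],

$$\mathcal N(t)=\{-q\cdot\nabla\bar b(t)-r\cdot\nabla\bar g(t):\ r\le0,\ r\cdot\bar g(t)=0\}, \tag{5}$$

which gives $|\alpha|\le K_1|\beta|/\sigma$. On a smaller tube the residual $e=|(b,g^+)|$ satisfies $|\nabla_ue|\ge\sigma/2$ wherever it is positive. Minimizing $e(t,x,\cdot)+\frac\sigma4|\cdot-u|$ locally gives $\rho\le4e/\sigma$ on a still smaller tube. Since $e(t,x',u)\le K_1|x'-x|$ for $u\in U(t,x)$, the function $\rho$ is uniformly Lipschitz near the process.

As in the regularity condition of [16], nearly active constraints are taken into account. Imposing the inequality only on exactly active constraints, as in [1], is not enough. Consider maximizing $x(1)$ subject to $\dot x=u$, $x(0)=0$ and $x+t-1\le0$. The zero process is optimal and the constraint is inactive for $t<1$, so the UHI would force $r=0$, $p=0$ and $\lambda=0$.

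### B. Essential normal cones

Let $A\subset\mathbb R^d$ be closed, $\bar a\in A$, and let $N\subset\mathbb R^d$ be a closed cone. For $\eta,R,\varepsilon_0>0$, let $Z=Z(\eta,R,\varepsilon_0)$ consist of the triples $(\varepsilon,\nu,a)\in(0,\varepsilon_0]\times B^d\times A$ such that

$$|a-\bar a|\le R\varepsilon,\qquad \nu\cdot(a-\bar a)\ge\varepsilon\big(\operatorname{dist}(\nu,N)^2-\eta\big). \tag{6}$$

When $\nu$ is far from $N$, the point $a$ witnesses at scale $\varepsilon$ that $\nu$ is not normal to $A$. We ask that such witnesses survive continuous feedback.

**Definition 4.1:** $N$ is *essential* for $A$ at $\bar a$ if for every $\eta>0$ there is $R>0$ with the following property. For all $\varepsilon_0>0$ and $m\ge0$, every continuous map $\Theta:Z\times B^m\to B^d\times B^m$ has a point at which

$$\Theta(\varepsilon,\nu,a,\mu)=(\nu,\mu).$$

We call such a point a *fixed point*. Any nonempty finite dimensional compact convex set may replace $B^m$. The definition says that the projection on $(\nu,\mu)$ is a universal map in the sense of Holsztyński [17].

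Two constructions produce essential cones. A closed convex cone $T$ is a *Boltyanskii tent* if there is a continuous map $h$, from a neighbourhood of $0$ in $T$ into $A$, with $h(e)=\bar a+e+o(|e|)$.

Next, call $\nu$ *noncritical* if there are $\sigma,s_0>0$ and a continuous map $h:(A\cap(\bar a+s_0B))\times[0,s_0]\to A$ with

$$|h(a,s)-a|\le s,\qquad \nu\cdot(h(a,s)-a)\ge\sigma s.$$

The remaining vectors form a closed cone $N_A^\#(\bar a)$. This is the weak slope criticality of [18], applied to linear functions; see [19] for a related convex construction. The cone $N^\#_A$ need not be convex. At the corner of the graph of $|\cdot|$ it excludes every $\nu$ with $|\nu_1|>|\nu_2|$, whereas Clarke's cone is the whole plane.

**Proposition 4.2:**

(a) The polar of a Boltyanskii tent is essential. If $A$ is convex, $N_A(\bar a)$ is essential.

(b) $N_A^\#(\bar a)$ is essential for every closed set $A$.

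(c) If $N$ is essential for $A$ at $\bar a$, and $A'$ is closed and convex with $\bar a'\in A'$, then $N\times N_{A'}(\bar a')$ is essential for $A\times A'$.

*Proof:* For (a) and (b) it suffices, by Brouwer's theorem, to find for all small $\varepsilon$ a point $a$ satisfying (6) that depends continuously on $\nu$.

In (a), take $a=h(\varepsilon\Pi_T\nu)$ and use (1). For convex $A$ with tangent cone $T$, take $a=\Pi_A(\bar a+\varepsilon\nu)$, which equals $\bar a+\varepsilon\Pi_T\nu+o(\varepsilon)$ uniformly in $\nu\in B$.

In (b), cover the compact set $\{\nu\in B:\operatorname{dist}(\nu,N_A^\#(\bar a))^2\ge\eta\}$ by finitely many open sets, on each of which one deformation $h_i$ works, with common $\sigma$ and $s_0$. Take continuous $\varphi_i\ge0$ supported in these sets, with $\sum\varphi_i\le1$ and equality on the compact set. Starting from $\bar a$, apply the maps $h_i(\cdot,\varepsilon\varphi_i(\nu)/\sigma)$ successively. The resulting point satisfies $|a-\bar a|\le\varepsilon/\sigma$ and $\nu\cdot(a-\bar a)\ge\varepsilon\sum\varphi_i(\nu)$, which gives (6).

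In (c), use the property of $N$ with $\eta/2$, and treat the second covector $\nu'\in B$ as part of $\mu$. Before evaluating $\Theta$, project $\nu'$ on the ball of radius $(1-|\nu|^2)^{1/2}$ and attach to it the point of $A'$ constructed in (a). For small $\varepsilon$ this gives (6) for the product, with $\eta$ and $R+1$. At a fixed point $(\nu,\nu')\in B$, so the projection leaves $\nu'$ unchanged. ∎

## V. MAIN RESULTS

**Theorem 5.1:** Let $(\bar x,\bar u)$ be a local minimizer for $(P)$, assume H1–H3, and let $N$ be essential for $C$ at $\bar c$. Then there are $\lambda\ge0$, $p\in W^{1,1}$ and integrable $\alpha,\beta$ such that, for almost every $t$,

- (i) $\lambda+\|p\|_\infty>0$;
- (ii) $\alpha(t)\in\operatorname{co}\partial_xH$ and $(\alpha(t),\beta(t))\in\operatorname{co}\partial_{x,u}H$, both at $(t,\bar x(t),p(t),\bar u(t))$;
- (iii) $(\dot p(t)+\alpha(t),\beta(t))\in\mathcal N(t)$;
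- (iv) $p(t)\cdot f(t,\bar x(t),v)\le p(t)\cdot\bar f(t)$ for every regular $v\in U(t,\bar x(t))$;
- (v) $(p(0),-p(1))\in\lambda\operatorname{co}\partial l(\bar c)+N$.

For $(S)$, conclusions (ii)–(iv) are (2), (3) and the Weierstrass condition, all with one costate. For $(M)$ under HMF, formula (5) gives measurable $q$ and $r\le0$, with $r\cdot\bar g=0$ and $|(q,r)|\le K|p|/\sigma$, such that $\mathcal H=p\cdot f+q\cdot b+r\cdot g$ satisfies both

$$-\dot p\in\operatorname{co}\partial_x\mathcal H\qquad\text{and}\qquad(-\dot p,0)\in\operatorname{co}\partial_{x,u}\mathcal H.$$

By Proposition 4.2(b), the theorem applies to every closed $C$ with $N=N_C^\#(\bar c)$.

Our central result is that, for convex cones, nothing weaker than essentiality will do.

**Theorem 5.2:** Let $A\subset\mathbb R^d$ be closed, $\bar a\in A$, and let $N$ be a closed convex cone. Consider problems in any state dimension with $C=A\times A'$, where $A'$ is closed and convex, and local minimizers with $\bar c=(\bar a,\bar a')$. The following are equivalent.

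(a) $N$ is essential for $A$ at $\bar a$.

(b) For all such problems and minimizers satisfying H1–H3, the conclusions of Theorem 5.1 hold with the cone $N\times N_{A'}(\bar a')$.

(c) For all such standard problems with $W=\mathbb R$, linear $l$ and autonomous globally Lipschitz $f$, each such minimizer admits one pair $(\lambda,p)$ satisfying (2), (3) and (4), with $N\times N_{A'}(\bar a')$ in place of $N_C(\bar c)$.

Taking $N=\bar N_A(\bar a)$ characterizes the closed sets for which the two principles can be merged under Clarke's transversality condition. The next theorem shows that the restriction is real.

**Theorem 5.3:** In each of the following classes there is a standard problem, with $W=\mathbb R$ and autonomous globally Lipschitz $f$, having a local minimizer at which no pair $(\lambda,p)$ satisfies (2), (3) and (4).

(a) The cost is linear, $C$ is closed and semialgebraic, and the proximal, limiting and Clarke normal cones to $C$ at $\bar c$ coincide.

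(b) $C$ is a linear subspace leaving $x(1)$ free, $l$ is Lipschitz, $f$ and $l$ are semialgebraic, and the minimizer is global.

By (b), $\operatorname{co}\partial l$ cannot be replaced by $\partial l$ in Theorem 5.1, even when every multiplier is normal.

Essentiality is strictly weaker than being the polar of a tent.

**Example 5.4:** Let $A=\{(z^2,z^3):z\in\mathbb C\}$, so that $N=N_A(0)=\{0\}\times\mathbb C$. The polar $\mathbb C\times\{0\}$ is not a tent, because a continuous solution of $z(e)^2=e+o(|e|)$ would contradict winding numbers.

Nevertheless $N$ is essential. For $\nu=(z^2,\nu')\in B$, the point $a=(\varepsilon z^2,\varepsilon^{3/2}z^3)$ satisfies (6) with $R=2$ when $\varepsilon$ is small. Thus $\Theta$ becomes a continuous function of $(z,\nu',\mu)$, which we extend to the whole space with values in $B^4\times B^m$. The proper map $(z,\nu',\mu)\mapsto(z^2,\nu',\mu)$ has degree two, so it agrees somewhere with this bounded extension. That point gives a fixed point of $\Theta$.

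## VI. PROOFS

### A. Proof of Theorem 5.1

We construct a family of trajectories and trial costates with a number of parameters independent of the scale $\varepsilon$, and then apply Definition 4.1. The patching of controls follows Antosiewicz and Cellina [20]. Step 5 is a local version of the continuous Filippov theorem of [21].

**Step 1: A lower estimate using both subdifferentials.** Fix $t$ and $p$. Put $\phi=p\cdot f(t,\cdot,\cdot)$, $\bar z=(\bar x(t),\bar u(t))$ and

$$D(t,p)=\{(\alpha,\beta)\in\operatorname{co}\partial\phi(\bar z):\ \alpha\in\operatorname{co}\partial_x\phi(\bar z)\}.$$

We claim that this compact convex set is nonempty and that, for all $(\xi,w)$,

$$\liminf_{\varepsilon\downarrow0}\frac{\phi(\bar z+\varepsilon(\xi,w))-\phi(\bar z)}{\varepsilon}\ge\min_{(\alpha,\beta)\in D(t,p)}(\alpha\cdot\xi+\beta\cdot w). \tag{7}$$

For any $e\in\mathbb R^n$, move first by $\varepsilon(e,0)$ and then by $\varepsilon(\xi-e,w)$. The definition of Clarke's directional derivative shows that the left side of (7) is at least

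$$\min\{(\alpha'-\alpha)\cdot e+\alpha\cdot\xi+\beta\cdot w:\ \alpha'\in\operatorname{co}\partial_x\phi(\bar z),\ (\alpha,\beta)\in\operatorname{co}\partial\phi(\bar z)\}.$$

Take the supremum over $e$ and apply the minimax theorem. This forces $\alpha'=\alpha$. Since the left side of (7) is finite, the claim follows.

We have $D(t,p)\subset K(t)|p|B$, and $D(t,\cdot)$ has closed graph by the sum rule. Hence

$$Y(t,p)=D(t,p)-\mathcal N(t)$$

is convex and has closed graph in $p$.

**Step 2: A pointwise choice.** Let $T(t)$ be the polar of $\mathcal N(t)$, that is, the Clarke tangent cone to $V(t)$. For every $(\xi,p)$ there are $w$ and $(\gamma,\vartheta)\in Y(t,p)$ such that

$$(\xi,w)\in T(t),\quad |w|\le5\kappa|\xi|+1,\quad|\gamma|\le4\kappa K|p|,\quad|\vartheta|\le2K|p|, \tag{8}$$

$$\min_{(\alpha,\beta)\in D(t,p)}(\alpha\cdot\xi+\beta\cdot w)\ge\gamma\cdot\xi+|\vartheta|. \tag{9}$$

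To see this, put $\varrho=5\kappa|\xi|+1$ and minimize $\gamma\cdot\xi+\varrho|\vartheta|$ on $Y(t,p)$. By H2, $|\gamma|\le(1+\kappa)K|p|+\kappa|\vartheta|$ on this set, so a minimizer exists. Comparison with a point of $D(t,p)$ gives

$$(4\kappa|\xi|+1)|\vartheta|\le K|p|(8\kappa|\xi|+1),$$

and the bounds on $\vartheta$ and $\gamma$ follow. By convex optimality there is $w\in\varrho\,\partial|\cdot|(\vartheta)$ such that the linear form $(\xi,w)$ is minimized on $Y(t,p)$ at $(\gamma,\vartheta)$. Since $Y-\mathcal N\subset Y$, we get $(\xi,w)\in T(t)$. Since $D\subset Y$ and $w\cdot\vartheta=\varrho|\vartheta|$, we get (9).

**Step 3: Finitely many modes.** Fix an integer $j\ge1$, and let $R$ correspond to $\eta=1/j$ in Definition 4.1.

Let $\Omega_j(t)$ be the set of $v\in U(t,\bar x(t))$ such that $|v-\bar u(t)|\le j$, $|f(t,\bar x(t),v)-\bar f(t)|\le j$, and both $f(t,\cdot,\cdot)$ and $\rho(t,\cdot,\cdot)$ are $j$-Lipschitz on the open ball of radius $1/j$ about $(\bar x(t),v)$. These compact sets increase to the set of regular values.

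They are measurable in $t$. Indeed, the pairs of points violating a Lipschitz inequality form a countable union of differences of closed valued measurable multifunctions. They therefore form a countable union of compact valued measurable multifunctions, and projection preserves this form.

The sets $G_j=\{t:\bar u(t)\in\Omega_j(t)\}$ increase to a set of full measure. Define

$$\omega_j(t,p)=\max_{v\in\Omega_j(t)}p\cdot\big(f(t,\bar x(t),v)-\bar f(t)\big)\quad\text{for }t\in G_j,$$

and $\omega_j=0$ elsewhere. This function is nonnegative, $j$-Lipschitz in $p$ and nondecreasing in $j$.

Let $M(t)=\exp(4\kappa\int_t^1K)$, and let $\Xi$ solve $\dot\Xi=K(6\kappa\Xi+1)+j$ with $\Xi(0)=R+1$. The set

$$\mathcal P=\{p\in W^{1,1}:|p(1)|\le1,\ |\dot p|\le4\kappa KM\}$$

is compact in the uniform norm, and its elements satisfy $|p(t)|\le M(t)$. Given $\theta\in(0,1)$, let $\mathcal X$ consist of the pairs $(\xi,p)$ with $p\in\mathcal P$, $\xi$ continuous, and

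$$|\xi(t)|\le\Xi(t),\qquad|\xi(t)-\xi(t')|\le|\Xi(t)-\Xi(t')|+\theta/4.$$

Comparing values on a fine grid shows that finitely many open uniform balls of radius $\theta$, with centres $(\xi_i,p_i)\in\mathcal X$, cover $\mathcal X$. Let $(\varphi_i)$ be a subordinate continuous partition of unity.

For each $i$, choose measurable $(w_i,\gamma_i,\vartheta_i)$ as in Step 2 at $(\xi_i(t),p_i(t))$. Choose also a measurable $v_i$ attaining $\omega_j(t,p_i(t))$ on $G_j$.

From now on $c_j$ denotes constants independent of $\theta$ and $\varepsilon$. The symbol $o(\varepsilon)$ refers to fixed $j$ and $\theta$, and is uniform in all other parameters. We take $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ is chosen small after $j$ and $\theta$.

**Step 4: Trial arcs.** For $\mu$ in the unit simplex $\Delta$, divide $[0,1]$ into consecutive intervals of lengths $\mu_i$. Let $\xi_\mu$ equal $\xi_i$ on the $i$th interval, and define $p_\mu,w_\mu,\gamma_\mu,\vartheta_\mu,v_\mu$ in the same way.

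Let $E_\varepsilon$ be the set of $t\in G_j$ for which the fractional part of $t/\delta(\varepsilon)$ is less than $\varepsilon$. Here $\delta$ is continuous, $0<\delta(\varepsilon)\le\varepsilon$, and $\delta$ is so small that

$$\Big|\int_{E_\varepsilon}\omega_j(t,p(t))\,dt-\varepsilon\int_0^1\omega_j(t,p(t))\,dt\Big|\le\varepsilon^2\quad\text{for all }p\in\mathcal P. \tag{10}$$

This is possible because periodic averaging converges uniformly in the density and uniformly on compact subsets of $L^1$. The set $E_\varepsilon$ varies continuously in measure, and it meets an interval of length $s$ in measure at most $\varepsilon s+\varepsilon^2$.

Put

$$(x^\circ,u^\circ)=\begin{cases}(\bar x+\varepsilon\xi_\mu,\ \bar u+\varepsilon w_\mu)&\text{off }E_\varepsilon,\\(\bar x,\ v_\mu)&\text{on }E_\varepsilon.\end{cases}$$

For $a=(a_0,a_1)\in C$ with $|a-\bar c|\le R\varepsilon$, and $\pi\in B^n$, define

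$$\hat x(t)=a_0+\int_0^tf(s,x^\circ,u^\circ)\,ds,\qquad\hat\xi=\frac{\hat x-\bar x}{\varepsilon},\qquad p(t)=\pi+\int_t^1\gamma_\mu\,ds.$$

By (8), $p\in\mathcal P$ and $|\hat\xi(t)-\hat\xi(t')|\le|\Xi(t)-\Xi(t')|+j\varepsilon$. Also $|\hat\xi(0)|\le R$. Thus $(\hat\xi,p)\in\mathcal X$ once $j\varepsilon\le\theta/4$, and this pair depends continuously on the parameters.

**Step 5: Exact trajectories.** We construct solutions of $\dot x=f(t,x,u)$, $(x,u)\in V(t)$, $x(0)=a_0$, with $x$ continuous in $(\varepsilon,a,\mu)$ and

$$\|x-\hat x\|_\infty\le c_j\varepsilon\|\hat\xi-\xi_\mu\|_\infty+o(\varepsilon). \tag{11}$$

Put $L=\kappa+j$ and $K_j=K+j$. On balls of a fixed radius about $(\bar x,\bar u)$ off $E_\varepsilon$, and about $(\bar x,v_\mu)$ on $E_\varepsilon$, the functions $\rho$ and $f$ have Lipschitz constants $L$ and $K_j$. Since $(\xi_i,w_i)\in T(t)$, dominated convergence gives

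$$\rho(t,x^\circ,u^\circ)\le c_j\varepsilon,\qquad\int_0^1K_j\,\rho(t,x^\circ,u^\circ)\,dt=o(\varepsilon).$$

Start from $(x^0,u^0)=(\hat x,u^\circ)$. Suppose $(x^\ell,u^\ell-\bar u)$ depends continuously on the parameters, in the uniform and $L^1$ norms. Consider the controls $u$ satisfying, almost everywhere,

$$u(t)\in U(t,x^\ell(t)),\qquad|u(t)-u^\ell(t)|<\rho(t,x^\ell(t),u^\ell(t))+2^{-\ell}\varepsilon^2. \tag{12}$$

The $L^1$ closure of the set of differences $u-\bar u$ is nonempty and decomposable.

It is also lower semicontinuous in the parameters. Let $u$ satisfy (12), and take a convergent sequence of parameters along which $u^\ell$ converges almost everywhere. Replace $u(t)$ by a nearest point of the perturbed set $U(t,x^\ell(t))$. Where this violates (12), use instead a nearest point to the perturbed $u^\ell(t)$. By continuity of $\rho$ on the balls above, these controls converge to $u$ almost everywhere, with bounded differences.

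Proposition 2.2 gives a continuous selection $u^{\ell+1}$. Put $x^{\ell+1}(t)=a_0+\int_0^tf(s,x^\ell,u^{\ell+1})\,ds$. The first iteration satisfies

$$|u^1-u^0|\le c_j\varepsilon,\qquad\|\dot x^1-\dot x^0\|_1\le c_j\varepsilon\|\hat\xi-\xi_\mu\|_\infty+o(\varepsilon).$$

For $\ell\ge1$,

$$|u^{\ell+1}-u^\ell|\le L|x^\ell-x^{\ell-1}|+2^{-\ell}\varepsilon^2,$$

$$|\dot x^{\ell+1}-\dot x^\ell|\le K_j\big(|x^\ell-x^{\ell-1}|+|u^{\ell+1}-u^\ell|\big).$$

In the norm $\sup_t|x(t)|\exp(-2(1+L)\int_0^tK_j)$, each increment of $x^\ell$ is at most half the preceding one plus $c_j2^{-\ell}\varepsilon^2$. By induction, all iterates stay within $c_j\varepsilon$ of the centres of the balls, which justifies the estimates. The iterates converge uniformly in $t$ and in the parameters, and the limit has the required properties.

**Step 6: The fixed point.** The vector

$$e=\big([\,l(a)-l(\bar c)+\varepsilon^2\,]^+,\ a_1-x(1)\big)$$

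never vanishes. If its second component is zero, then $(x,u)$ is a process near $\bar x$, and so $l(a)\ge l(\bar c)$.

Let $Q=\Delta\times\{(\lambda,\pi)\in B^{1+n}:\lambda\ge0\}\times\operatorname{co}\partial l(\bar c)$, with elements $(\mu,\lambda,\pi,\zeta)$. Put $M_1=M(0)+1+\operatorname{Lip}l$, which is independent of $j$. On $Z\times Q$ define the continuous map

$$\Theta=\Big(\frac{(p(0),-p(1))-\lambda\zeta}{M_1},\ \big(\varphi_i(\hat\xi,p)\big)_i,\ \frac e{|e|},\ \Pi_{\operatorname{co}\partial l(\bar c)}(\zeta+a-\bar c)\Big)\in B^{2n}\times Q.$$

Since $N$ is essential, $\Theta$ has a fixed point. At this point $|(\lambda,p(1))|=1$, $\|\hat\xi-\xi_\mu\|_\infty\le\theta$ and $\|p-p_\mu\|_\infty\le\theta$. Moreover, $\zeta$ maximizes $\zeta'\cdot(a-\bar c)$ over $\zeta'\in\operatorname{co}\partial l(\bar c)$, so

$$l(a)-l(\bar c)\le\zeta\cdot(a-\bar c)+o(\varepsilon).$$

We estimate $J=p(1)\cdot(x(1)-\bar x(1))-p(0)\cdot(x(0)-\bar x(0))$ from both sides. Since

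$$0<|e|=\lambda\big(l(a)-l(\bar c)+\varepsilon^2\big)+p(1)\cdot(a_1-x(1)),$$

inequality (6) gives

$$J\le-M_1\nu\cdot(a-\bar c)+o(\varepsilon)\le M_1\varepsilon\big(1/j-\operatorname{dist}(\nu,N)^2\big)+o(\varepsilon). \tag{13}$$

On the other hand, by (11),

$$J\ge\int_0^1\big[p\cdot(f(t,x^\circ,u^\circ)-\bar f)-\varepsilon\gamma_\mu\cdot\hat\xi\,\big]dt-c_j\theta\varepsilon-o(\varepsilon).$$

Off $E_\varepsilon$, replace $(\hat\xi,p)$ by $(\xi_\mu,p_\mu)$, at a total cost of at most $c_j\theta\varepsilon$. Then apply (7), (9) and dominated convergence to each of the finitely many modes. On $E_\varepsilon$, the integrand is at least $\omega_j(t,p)-2j\theta-c_j\varepsilon K$. Since $E_\varepsilon$ has measure at most $2\varepsilon$, (10) yields

$$J\ge\varepsilon\int_0^1\big(|\vartheta_\mu|+\omega_j(t,p)\big)dt-c_j\theta\varepsilon-o(\varepsilon). \tag{14}$$

Choose $\theta\le1/j$ with $c_j\theta\le1/j$, and then choose $\varepsilon_0$ small. From (13) and (14),

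$$\int_0^1\big(|\vartheta_\mu|+\omega_j(t,p)\big)dt+M_1\operatorname{dist}(\nu,N)^2\le\frac{M_1+2}{j}. \tag{15}$$

**Step 7: Passage to the limit.** Denote the objects just obtained by $p^j,\lambda^j,\zeta^j,\vartheta^j$. Along a subsequence, $p^j\to p$ uniformly, $\dot p^j\to\dot p$ weakly in $L^1$, $(\lambda^j,\zeta^j)\to(\lambda,\zeta)$, and $\vartheta^j\to0$ almost everywhere. The normalization gives (i), and (15) gives (v). Monotonicity of $\omega_j$ in $j$ gives $\omega_i(t,p(t))=0$ almost everywhere for each $i$, which is (iv).

For almost every $t$, the sequence $-\dot p^j(t)$ is bounded. By the closed graph property, its cluster points lie in the closed convex set $\{\gamma:(\gamma,0)\in Y(t,p(t))\}$. Mazur's lemma gives $(-\dot p(t),0)\in Y(t,p(t))$ almost everywhere. A measurable selection now yields (ii) and (iii). ∎

### B. Proof of Theorem 5.2

Theorem 5.1 and Proposition 4.2(c) show that (a) implies (b), and (c) is a special case of (b). Suppose that $N$ is not essential. We build a problem violating (c).

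Take $\bar a=0$ and let $T$ be the polar of $N$. There are $\eta\in(0,1]$, $\varepsilon_0>0$, $m\ge0$ and a continuous map $\Theta$ on $Z(\eta,2,\varepsilon_0)\times B^m$ without fixed points.

**Step 1: A Lipschitz equation without solutions.** For $s>0$ and $z=(z_1,z_2)\in\mathbb R^d\times\mathbb R^m$, put

$$\nu=\Pi_1(z_1/s),\qquad\mu=\Pi_1(z_2/s).$$

The set $\Gamma=\{(s,z,a):(s,\nu,a)\in Z\}$ is closed in the half space $O=\{s>0\}$. On $\Gamma$ we have $z\ne s\,\Theta(s,\nu,a,\mu)$, because equality would give $(\nu,\mu)=z/s$ and hence a fixed point.

Extend $\Theta(s,\nu,a,\mu)$ from $\Gamma$ to $O$ by Tietze's theorem, and approximate it by a smooth map within a sufficiently small positive continuous tolerance. We obtain a smooth $\tilde\Theta$ on $O$, with $|\tilde\Theta|\le2$, such that $F=z-s\tilde\Theta$ has no zero on $\Gamma$.

There is a smooth $\omega>0$ on $O$ such that $\omega F$ is $1$-Lipschitz and $|\omega F|\le s$. To obtain it, add up the members of a locally finite, compactly supported smooth partition of unity with sufficiently small positive coefficients. Put

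$$\Phi(s,z,a)=-\Pi_{2s}z+\omega F.$$

Then $\Phi$ is Lipschitz, $|\Phi|\le3s$, and

$$z+\Phi(s,z,a)\ne0\quad\text{on }\Gamma. \tag{16}$$

Indeed, for $|z|\le2s$ this vector is $\omega F$. For $|z|>2s$ its scalar product with $z$ is positive.

**Step 2: The control problem.** Let $\delta=\eta/2$, and let $\psi$ be a Lipschitz function supported in $[0,\frac12]$ with integral one. For $s>0$ put

$$\chi(s,u)=\min\{1,\max\{0,u/s\}\}.$$

The state is $(a,s,z,y,\tau,v,w)$, the control is $u\in\mathbb R$, and the dynamics are

$$\dot a=0,\quad\dot s=0,\quad\dot z=0,\quad\dot y=|u-s|-\delta s,$$

$$\dot\tau=s\chi,\qquad\dot v=s\chi\,\Pi_T\nu,\qquad\dot w=\chi\,\psi(\tau/s)\,\Phi(s,z,a).$$

The last three right sides are defined to be zero for $s\le0$. Each is a Lipschitz function of size $O(s)$, multiplied by bounded functions with gradients $O(1/s)$. The dynamics are therefore globally Lipschitz.

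We minimize $y(1)$ subject to $a(0)\in A$ and

$$y(0)=0,\quad\tau(0)=0,\quad v(0)=0,\quad w(0)=z(0),$$

$$w(1)=0,\qquad|a(1)-v(1)|\le\delta s(1).$$

The displayed constraints define a closed convex cone $A'$ in the endpoint coordinates other than $a(0)$.

**Step 3: The zero process is a local minimizer.** Suppose a process has $s\le\varepsilon_0$ and $y(1)<0$. Then $s>0$ and $\int|u/s-1|<\delta$, so

$$\theta:=\int_0^1\chi\,dt>1-\delta\ge\tfrac12.$$

Since $v(1)=s\theta\,\Pi_T\nu$, we get $|a-s\Pi_T\nu|\le2\delta s=\eta s$. By (1) this implies (6) with $\varepsilon=s$ and $R=2$, so $(s,z,a)\in\Gamma$.

The variable $\tau/s$ has derivative $\chi$ and runs through the whole support of $\psi$. Therefore $w(1)=z+\Phi(s,z,a)$. By (16) this contradicts $w(1)=0$.

**Step 4: There is no common costate.** Suppose $(\lambda,p)$ satisfies (2), (3) and the transversality inclusion in (c). The latter gives

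$$p_a(0)\in N,\quad p_s(0)=0,\quad p_z(0)+p_w(0)=0,$$

$$p_y(1)=-\lambda,\quad p_z(1)=0,\quad p_\tau(1)=0,\quad p_v(1)=-p_a(1),\quad p_s(1)\ge\delta|p_a(1)|.$$

At $u=0$ we have $H=p_y(|s|-\delta s)$. Thus (2) makes every component of $p$ except $p_s$ constant. Consequently $p_z$, $p_w$ and $p_\tau$ vanish, $p_y=-\lambda$, and $p_v=-p_a$ with $p_a\in N$.

With these values,

$$H=\lambda\delta s-\lambda|u-s|+(-p_a\cdot\Pi_Tz_1)\,\frac{s\chi(s,u)}{\max\{s,|z_1|\}},$$

the last term being zero for $s\le0$. The coefficient $-p_a\cdot\Pi_Tz_1$ is nonnegative, because $N$ and $T$ are polar. Both $\chi$ and $s\chi$ are nondecreasing when the same amount is added to $s$ and $u$. Hence $H-\lambda\delta s$ is nondecreasing in that direction.

It follows that the $s$ and $u$ components of every element of $\operatorname{co}\partial_{x,u}H$ add up to at least $\lambda\delta$. As $\beta=0$ in (3), we obtain $-\dot p_s\ge\lambda\delta$. Therefore

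$$\delta|p_a|\le p_s(1)\le-\lambda\delta.$$

So $\lambda=0$ and $p_a=0$. Then $H$ vanishes identically and $p_s=0$. Thus $(\lambda,p)=0$, and (c) fails. ∎

### C. Proof of Theorem 5.3

Both examples use a Lipschitz variant of the classical multifunction with no continuous selection [22]. For $y\in\mathbb R^2$ put

$$X(y)=\big\{w\in\mathbb R^2:\ |w|=1,\ \big||y|w-y\big|\ge|y|-1\big\}.$$

For $|y|\le1$ this is the unit circle. For $|y|>1$ an open arc centred at $y/|y|$ is removed, with half angle $2\arcsin\frac12(1-1/|y|)$. Differentiating the centre and the half angle shows that $X$ has local Lipschitz constant at most $3/\max\{1,|y|\}$ in the Hausdorff metric.

For $i=1,2$, let $X_i(s,y)=s^iX(y/s)$ when $s>0$, and $X_i(s,y)=\{0\}$ otherwise. Then $X_1$ is globally Lipschitz, and $X_2$ is $8s_0$-Lipschitz on $\{s\le s_0\}$.

We use one elementary fact. Suppose a multifunction $F$ is $L$-Lipschitz, and $(\beta,\alpha)$ is a proximal normal to its graph or a proximal subgradient of $(y,w)\mapsto\operatorname{dist}(w,F(y))$. Then

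$$|\beta|\le L|\alpha|. \tag{17}$$

Indeed, any displacement of $y$ can be matched by a displacement of $w$, at most $L$ times as long, that does not increase the distance. The inequality passes to limiting normals and subgradients.

**Part (a).** Let $A=\{(s,y,w):w\in X_2(s,y)\}\subset\mathbb R^5$, a closed semialgebraic set. By (17), $N_A(0)$ is contained in the plane $N=\{0\}\times\{0\}\times\mathbb R^2$. Since $|w|\le s^2$ on $A$, every vector of $N$ is a proximal normal at $0$. The three normal cones therefore equal $N$.

We show that $N$ is not essential. Take $\eta=\frac12$, any $R$, $\varepsilon_0=1/(4R^2)$ and $m=0$. For $(\varepsilon,\nu,a)\in Z$, with $a=(s,y,w)$, put

$$G=\big(s-\varepsilon/8,\ y-\Pi_{\varepsilon/8}\,y-w\big)\in\mathbb R^3.$$

If $G=0$, then $s=\varepsilon/8$ and $w=y-\Pi_sy$ has length $s^2>0$. Hence $|y|>s$ and $w/s^2=y/|y|$, which is not in $X(y/s)$. So $G$ never vanishes, and $\Theta=(-G/|G|,0)$ is continuous.

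Since $|G-(s,y)|\le\varepsilon/4+R^2\varepsilon^2\le\varepsilon/2$, we have $\Theta\cdot a\le-|G|+\varepsilon/2<\varepsilon/2$. At a fixed point, however, $\operatorname{dist}(\nu,N)=1$, and (6) would give $\Theta\cdot a\ge\varepsilon/2$. Thus there is no fixed point.

The construction in Section VI-B now supplies the problem. Its cone $A'$ is convex and semialgebraic, so $C=A\times A'$ has the stated properties.

**Part (b).** Take the state $(s,y,w,y_0)\in\mathbb R\times\mathbb R^2\times\mathbb R^2\times\mathbb R$ and the dynamics

$$\dot s=0,\qquad\dot y=4\chi(s,u)\,\Pi_sw,\qquad\dot w=0,\qquad\dot y_0=|u-s|-s/2,$$

with $\dot y=0$ for $s\le0$. As before, they are globally Lipschitz. The only endpoint constraints are $y(0)=0$ and $y_0(0)=0$. The cost is the value at $t=1$ of

$$y_0+2\operatorname{dist}(w,X_1(s,y)).$$

We claim that the cost is nonnegative on all processes. This is clear for $s\le0$, and otherwise homogeneity lets us take $s=1$. With $\theta=\int\chi\in[0,1]$ we have $y_0(1)\ge\frac12-\theta$. It suffices to show that the distance is at least $\frac14$ when $\theta>\frac12$.

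This is immediate if $\big||w|-1\big|\ge\frac14$. Otherwise $y(1)$ is a positive multiple of $w$ of length at least $\frac32$. Every $w'\in X(y(1))$ then satisfies $\big|w'-w/|w|\big|\ge\frac13$, and

$$|w-w'|^2\ge|w|\,\big|w'-w/|w|\big|^2\ge\tfrac1{12}>\tfrac1{16}.$$

Hence the zero process is a global minimizer.

Suppose that (2), (3) and (4) hold at this process. The right endpoint is free, so $\lambda=0$ would give $p=0$, and we may take $\lambda=1$. We have $p_s(0)=0$ and $p_w(0)=0$. By (2), every component except $p_s$ is constant, so $p_w=0$ and $p_{y_0}=-1$.

Applying (17) to the terminal subgradient gives $p_y=0$ and $p_s(1)=0$. Thus $H=s/2-|u-s|$, and (3) gives $-\dot p_s=\frac12$. This contradicts $p_s(0)=p_s(1)=0$. ∎
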